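\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{Sample-Optimal Parametric Q-Learning:\\ A Short Proof Using Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discounted Markov decision process whose transition distributions are known mixtures of the unknown distributions at $K$ anchor state-action pairs. Yang and Wang proved that $\widetilde O(K/(\epsilon^2(1-\gamma)^3))$ sample transitions suffice to learn an $\epsilon$-optimal policy. We give a self-contained proof, about one page long, from Markov's inequality, Jensen's inequality and monotonicity of the Bellman operator. It uses no variance, no Bernstein inequality, no auxiliary MDP and no covering net. It shows that parametric value iteration on one batch of $\lceil 25\log(2K/\delta)/(\epsilon^2(1-\gamma)^3)\rceil$ samples per anchor succeeds with probability at least $1-\delta$, for every $\epsilon\le 1/(1-\gamma)$. This is stronger than the original bound. A separate short argument recovers the guarantee for the particular algorithm of Yang and Wang.
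\end{abstract}

\section{Introduction}

A Markov decision process (MDP) with a huge state space can be learned from few samples if its transitions have a low-dimensional description. The main theorem of \citet[Theorem~3]{yw} makes this precise. Suppose that the transitions are linear in known features, and that all feature vectors lie in the convex hull of those of $K$ anchor state-action pairs. Write $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Then, for $\epsilon,\delta\in(0,1)$, their algorithm uses\footnote{Logarithms inside $O(\cdot)$ are read as at least $1$, and $\widetilde O(\cdot)$ hides logarithmic factors.}
\begin{equation}\label{eq:yw}
O\Big(\frac{KH^3}{\epsilon^2}\cdot\log^{4/3}\frac{KH}{\epsilon\delta}\cdot\log^2\frac{H}{\epsilon}\Big)
\end{equation}
samples and returns, with probability at least $1-\delta$, a policy that is $\epsilon$-optimal from every state.

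Proofs of such bounds spend their effort in two places. They separate the learned value function from the samples, by fresh mini-batches or by a family of auxiliary MDPs. They then obtain $H^3$ in place of $H^4$ from Bernstein's inequality and a bound on the variance accumulated along a trajectory. The simplest analysis we know, given by \citet{zc} for tabular MDPs, also has auxiliary MDPs and Bernstein-type bounds. This raises two questions.

\smallskip
\noindent{\bf Q1:} Can one reuse the same samples in every iteration without constructing an auxiliary MDP?

\smallskip
\noindent{\bf Q2:} Can one reach $H^3$ without computing a variance?

\smallskip
For {\bf Q1}, we consider the data sets on which the desired confidence bound fails, and pick the one with the most extreme estimate. Monotonicity shows that its value function witnesses the failure on all the others. So a tail bound for one fixed function is enough (Lemma~\ref{lem:extreme}).

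For {\bf Q2}, we leave that tail bound in the exponential form in which Markov's inequality delivers it. One application of Jensen's inequality then handles both the features and the discount. It gives a linear Bellman inequality for $e^{\lambda V}$, which we solve (Lemma~\ref{lem:exp}).

These two lemmas prove Theorem~\ref{thm:main}, which improves \eqref{eq:yw} to $O(KH^3\epsilon^{-2}\log(2K/\delta))$ under the same assumptions. The learner is the standard plug-in method. Since the original statement names a different algorithm, we also prove it for that algorithm (Theorem~\ref{thm:oppq}). Section~\ref{sec:related} compares our argument with earlier ones. Complete proofs are in the appendix, and the two theorems are proved independently.

\section{Markov Decision Process, Features, Anchors}

\subsection{Preliminaries}

An MDP $M=(\cS,\cA,P,r,\gamma)$ has finite state and action sets, known rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. The transition distributions $P_{s,a}=P(\cdot\mid s,a)$ are unknown, and a generative model returns independent samples from any of them. For $V\in\RR^{\cS}$, let $P_{s,a}V$ be the mean of $V$ under $P_{s,a}$. Inequalities and functions of vectors are taken entrywise, and a scalar also stands for a constant vector.

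A policy $\pi:\cS\to\cA$ has a reward vector $r^\pi$, a transition matrix $P^\pi$ and a value function
\[
v^\pi=(I-\gamma P^\pi)^{-1}r^\pi\in[0,H]^{\cS}.
\]
The matrix $(I-\gamma P^\pi)^{-1}=\sum_{t\ge0}(\gamma P^\pi)^t$ is nonnegative and its rows sum to $H$. The Bellman operator $[\cT V](s)=\max_a[r(s,a)+\gamma P_{s,a}V]$ is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point is $v^*=\max_\pi v^\pi$, which is attained by a policy $\pi^*$ \citep{puterman}. A policy is \emph{$\epsilon$-optimal} if $v^\pi\ge v^*-\epsilon$.

\subsection{Linear Transition Model with Anchors}

\begin{assump}[Linear Features with Anchors]\label{as:anchor}
There is a known feature map $\phi$ such that $P(s'\mid s,a)=\phi(s,a)^\top\psi(s')$ for some unknown $\psi$. There are known pairs $(s_k,a_k)$, $k\in[K]$, such that each $\phi(s,a)$ is a convex combination of the vectors $\phi(s_k,a_k)$.
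\end{assump}

This is the setting of \citet{yw}, including their convention that $K$ counts the anchors (see their Section~5.1 and Remark~8). As they do, we replace $\phi(s,a)$ by its vector of convex coefficients. With $P_k=P_{s_k,a_k}$, linearity gives
\begin{equation}\label{eq:mix}
P_{s,a}=\sum_{k}\phi_k(s,a)P_k,\qquad \phi_k(s,a)\ge0,\qquad\sum_k\phi_k(s,a)=1.
\end{equation}
A parameter $w\in\RR^K$ defines
\[
Q_w(s,a)=r(s,a)+\gamma\phi(s,a)^\top w,\qquad V_w(s)=\max_aQ_w(s,a),\qquad \pi_w(s)\in\arg\max_aQ_w(s,a).
\]
By \eqref{eq:mix}, the map $w\mapsto V_w$ is monotone and $\gamma$-Lipschitz in $\|\cdot\|_\infty$. It sends $[0,H]^K$ into $[0,H]^{\cS}$, since $1+\gamma H=H$.

\section{Sample-Optimal Parametric Q-Learning from One Batch}

\subsection{Algorithm}

A \emph{data set} $X=(x_k^{(\ell)})_{k\in[K],\,\ell\in[n]}$ lists $n$ states for each anchor. It defines an operator on $\RR^K$ by
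\[
[F_Xw](k)=\frac1n\sum_{\ell=1}^nV_w\big(x_k^{(\ell)}\big).
\]
This is a monotone $\gamma$-contraction that preserves $[0,H]^K$. Its iterates therefore converge, from any starting point, to its unique fixed point $w_X\in[0,H]^K$.

\begin{algorithm}[htb]
\caption{Parametric Value Iteration on One Batch}\label{alg:batch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} integers $n,R\ge1$
\STATE For each $k\in[K]$, draw $x_k^{(1)},\dots,x_k^{(n)}$ independently from $P_k$. Call this data set $X$.
\STATE Starting from $w=0$, repeat $w\gets F_Xw$ a total of $R$ times.
\STATE \textbf{Output:} $w\in\RR^K$
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Guarantee}

\begin{theorem}[Sample Complexity of Algorithm~\ref{alg:batch}]\label{thm:main}
Let Assumption~\ref{as:anchor} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output $w$ of Algorithm~\ref{alg:batch} satisfies
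\[
\|v^*-v^{\pi_w}\|_\infty\le4\sqrt{\frac{H^3\log(2K/\delta)}{n}}+\gamma^RH^2 .
\]
In particular, for $\epsilon\in(0,H]$, take $n=\lceil25H^3\epsilon^{-2}\log(2K/\delta)\rceil$ and $R=\lceil H\log(5H^2/\epsilon)\rceil$. Then $\pi_w$ is $\epsilon$-optimal with probability at least $1-\delta$, and the number of samples is
\[
Kn=O\Big(\frac{K}{(1-\gamma)^3\epsilon^2}\cdot\log\frac{2K}{\delta}\Big).
\]
\end{theorem}

The full proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof Sketch]
Let $\beta=\log(2K/\delta)/n$ and $V=V_{w_X}$. The number $w_X(k)$ is an average of $V$ over $n$ samples. If $V$ did not depend on them, Markov's inequality would give
\[
e^{\lambda w_X(k)}\le e^{\beta}P_ke^{\lambda V}
\]
outside an event of probability $e^{-n\beta}$, for any fixed $\lambda\ne0$. Lemma~\ref{lem:extreme} shows that the dependence costs nothing.

Lemma~\ref{lem:exp} uses this inequality to compare $V$ with the true value of a policy. A negative $\lambda$ bounds $v^*-V$, and a positive $\lambda$ bounds $V-v^{\pi_w}$. Each comparison loses a factor $e^{|\lambda|H}$ on values of size at most $H$. It also loses $\beta/|\lambda|$ at each of $H$ effective steps. The total is $|\lambda|H^2+\beta H/|\lambda|$, whose minimum is $2\sqrt{\beta H^3}$.
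\end{proof}

\begin{remark}[\bf Strength of the Bound]
Theorem~\ref{thm:main} has the assumptions and the policy guarantee of \eqref{eq:yw}, with a smaller logarithmic factor and a larger range of $\epsilon$. A tabular MDP is the case $K=|\cS||\cA|$ with indicator features. There the bound has the order that \citet{zc} prove optimal for nonadaptive sampling.
\end{remark}

\begin{remark}[\bf Computation]
Algorithm~\ref{alg:batch} evaluates $V_w$ only at sampled states, so its cost does not depend on $|\cS|$. It stores its samples and reads each of them $R=\widetilde O(H)$ times. The algorithm of the next section reads each sample once.
\end{remark}

\section{The Original Variance-Reduced Method}

Algorithm~\ref{alg:oppq} restates the OPPQ-Learning method of \citet{yw}, with the unspecified constants named or fixed. It keeps a finite set $\theta\subset[0,H]^K$ of parameters, which defines
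\[
V_\theta(s)=\max_{w\in\theta}V_w(s),\qquad \pi_\theta(s)\in\arg\max_a\max_{w\in\theta}Q_w(s,a).
\]

\begin{algorithm}[htb]
\caption{OPPQ-Learning \citep{yw}. Steps involving $k$ are run for every $k\in[K]$.}\label{alg:oppq}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\epsilon,\delta\in(0,1)$ and constants $c,C$
\STATE $R'\gets\lceil\log_2(H/\epsilon)\rceil$,\quad $R\gets\lceil(R'+3)H\rceil$,\quad $L\gets\log(R'RK/\delta)$
\STATE $m\gets\lceil CH^3L^{4/3}\epsilon^{-2}\rceil$,\quad $m_1\gets\lceil CH^2L\rceil$,\quad $\theta\gets\{0\}$
\FOR{$i=0,1,\dots,R'$}
\STATE $V^{(0)}\gets V_\theta$,\quad $d_i\gets2^{-i}H$
\STATE $\mu(k),\widehat\sigma(k)\gets$ mean and variance of $V^{(0)}$ under the empirical law of $m$ fresh samples from $P_k$
\STATE $\Delta(k)\gets c\big[\sqrt{L\widehat\sigma(k)/m}+LHm^{-3/4}+d_i\sqrt{L/m_1}\big]$
\FOR{$j=1,\dots,R$}
\STATE $\nu(k)\gets$ average of $V^{(j-1)}-V^{(0)}$ over $m_1$ fresh samples from $P_k$
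\STATE $\overline w(k)\gets\mu(k)+\nu(k)-\Delta(k)$, clipped to $[0,H]$
\STATE $\theta\gets\theta\cup\{\overline w\}$,\quad $V^{(j)}\gets V_\theta$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\theta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample Complexity of Algorithm~\ref{alg:oppq}; Yang and Wang]\label{thm:oppq}
Let Assumption~\ref{as:anchor} hold. Fix $c\ge9$, and let $C$ be large enough in terms of $c$ alone. Then the number of samples used by Algorithm~\ref{alg:oppq} is bounded by \eqref{eq:yw}, and $\pi_\theta$ is $\epsilon$-optimal with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:oppq}. Variances and error halving are built into this algorithm, so we keep the confidence bounds and the induction of the original analysis. The saving is in the accumulation of errors. The Jensen step of Lemma~\ref{lem:exp}, applied to a quadratic, replaces the variance comparison for anchors, the unrolled error recursion and the cited law of total variance.

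\section{Related Literature}\label{sec:related}

For tabular MDPs, \citet{azar} obtained the rate $H^3$ from Bernstein's inequality and a law of total variance. \citet{sidford} obtained it for policies, for all $\epsilon\le1$, by adding variance reduction and monotone lower estimates. \citet{yw} extended that method to anchors. Their proof has seven lemmas and imports the total variance bound.

Algorithm~\ref{alg:batch} is the plug-in method and is not new. \citet{aky} analyzed it in the tabular case by fixing the samples of the other states and covering a one-parameter family of absorbing MDPs with a net. \citet{li} reached all $\epsilon\le H$ by perturbing the rewards. Under Assumption~\ref{as:anchor}, \citet{cy} and \citet{wyf} proved that $O(KH^3\epsilon^{-2}\log(KH/\delta))$ samples suffice for $\epsilon\le\sqrt H$, again through auxiliary MDPs and variance bounds. The conditioning that opens the proof of Lemma~\ref{lem:extreme} comes from this line of work.

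The closest work is \citet{zc}. For tabular MDPs they bound the error of the plug-in policy by $37\sqrt{H^3\log(16|\cS||\cA|/\delta)/n}$ for every $n$. They remove the net by using the monotonicity of a scalar Bellman residual of the absorbing MDPs, which controls the deviation by its values at two endpoints. They then pass from two Bernstein-type inequalities to the policy error through an algebraic decomposition. Credit for the principle that monotonicity can replace the net belongs to them. Lemma~\ref{lem:extreme} implements it by comparing two data sets directly, so there is no absorbing MDP, residual or bracket to construct. Lemma~\ref{lem:exp}, our main simplification, removes the Bernstein inequalities and the variance calculation altogether.

Several ingredients are classical. The tail bound in Lemma~\ref{lem:extreme} is Chernoff's method, and the comparison before it is the usual policy improvement argument \citep{puterman}. Testing a monotone estimating equation at one fixed point goes back at least to \citet{huber}. Exponentials of value functions are standard in risk-sensitive control and learning \citep{hm,fei,bmt}, where they come from the objective. We have not seen them used to obtain the risk-neutral rate $H^3$. The quadratic inequality \eqref{eq:quad} in Appendix~\ref{app:oppq} is a one-step form of the total variance bound. \citet{clz} use a similar quadratic potential, valid for all actions at once, in tabular MDPs.

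\section{Remarks}

In the proof of Theorem~\ref{thm:main}, the anchor assumption makes $F_X$ a monotone contraction and supplies the weights in Jensen's inequality. Nothing else about the features is needed. The argument is a worst-case one, since it bounds all values by $H$. We do not recover the span-dependent and average-reward results of \citet{zc}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\beta>0$ and $\lambda\ne0$, of either sign. Both lemmas concern the following inequality for a parameter $w$ and an anchor $k$:
\begin{equation}\label{eq:star}
e^{\lambda w(k)-\beta}\le P_ke^{\lambda V_w}.
\end{equation}

\subsection{A Confidence Bound at the Fixed Point}

\begin{lemma}[Extremal Data Set]\label{lem:extreme}
For each $k$, the probability that $w_X$ violates \eqref{eq:star} is at most $e^{-n\beta}$.
\end{lemma}

\begin{proof}
Condition on the samples at all anchors other than $k$. Finitely many data sets $X$ remain. Call $X$ \emph{bad} if $w_X$ violates \eqref{eq:star}. If none is bad we are done. Otherwise choose a bad $Y$ that minimizes $\lambda w_Y(k)$, and put $u=w_Y$. We claim that
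\[
\lambda[F_Xu](k)\ge\lambda u(k)\qquad\text{for every bad }X.
\]
Suppose this fails for a bad $X$. The vectors $F_Xu$ and $F_Yu=u$ agree outside coordinate $k$, so $\lambda F_Xu\le\lambda u$. As $F_X$ is monotone, the sequence $\lambda F_X^tu$ is then nonincreasing in $t$, whatever the sign of $\lambda$. Its limit is $\lambda w_X$. Hence $\lambda w_X(k)\le\lambda[F_Xu](k)<\lambda u(k)$, contrary to the choice of $Y$.

The vector $u$ does not depend on the samples drawn at anchor $k$. By the claim and Markov's inequality,
\[
\Pr[X\text{ is bad}]\le\Pr\Big[\prod_{\ell=1}^ne^{\lambda V_u(x_k^{(\ell)})}\ge e^{n\lambda u(k)}\Big]\le\Big(\frac{P_ke^{\lambda V_u}}{e^{\lambda u(k)}}\Big)^n\le e^{-n\beta}.
\]
The last step holds because $Y$ is bad.
\end{proof}

\subsection{From the Confidence Bound to Policy Values}

\begin{lemma}[Exponential Comparison]\label{lem:exp}
Let $w\in[0,H]^K$ satisfy \eqref{eq:star} for every $k$. Let a policy $\pi$ and a number $\eta\ge0$ satisfy $\lambda V_w(s)\le\lambda Q_w(s,\pi(s))+\eta$ for every $s$. Then
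\[
\lambda(V_w-v^\pi)\le\lambda^2H^2+(\beta+\eta)H .
\]
\end{lemma}

\begin{proof}
Write $V=V_w$, $U=e^{\lambda V}$ and $b=\beta+\eta$. Fix $s$ and abbreviate $\phi_k=\phi_k(s,\pi(s))$. The hypothesis on $\pi$ gives $\lambda V(s)-\lambda r^\pi(s)-b\le\sum_k\gamma\phi_k\,(\lambda w(k)-\beta)$. Exponentiate, apply Jensen's inequality with the weights $\gamma\phi_k$ and the remaining weight $1-\gamma$ at zero, and use \eqref{eq:star} and \eqref{eq:mix}:
\[
U(s)\,e^{-\lambda r^\pi(s)-b}\le1-\gamma+\sum_k\gamma\phi_k\,e^{\lambda w(k)-\beta}\le1-\gamma+\gamma[P^\pi U](s).
\]
The left side is at least $U(s)(1-\lambda r^\pi(s)-b)$. Rearranging,
\[
(I-\gamma P^\pi)(U-1)\le(\lambda r^\pi+b)\,U\le\lambda e^{\lambda H}r^\pi+b\max\{1,e^{\lambda H}\}.
\]
The second step holds because $r^\pi\ge0$, $0\le V\le H$ and $x\mapsto\lambda e^{\lambda x}$ is increasing. Now apply the nonnegative matrix $(I-\gamma P^\pi)^{-1}$:
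\[
\lambda V\le U-1\le\lambda e^{\lambda H}v^\pi+bH\max\{1,e^{\lambda H}\}.
\]
If $\lambda>0$, dividing by $e^{\lambda H}$ gives $\lambda(V-v^\pi)\le\lambda(1-e^{-\lambda H})V+bH$. If $\lambda<0$, subtracting $\lambda v^\pi$ gives $\lambda(V-v^\pi)\le|\lambda|(1-e^{-|\lambda|H})v^\pi+bH$. Both right sides are at most $\lambda^2H^2+bH$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\beta=\log(2K/\delta)/n$ and $\lambda=\sqrt{\beta/H}$. By Lemma~\ref{lem:extreme} and a union bound, with probability at least $1-\delta$ the vector $w_X$ satisfies \eqref{eq:star} for all $k$, with both $\lambda$ and $-\lambda$. We work on this event.

Since $V_{w_X}(s)\ge Q_{w_X}(s,\pi^*(s))$, Lemma~\ref{lem:exp} applies to $w_X$ with $-\lambda$, $\pi^*$ and $\eta=0$. It gives
\[
v^*-V_{w_X}\le\lambda H^2+\beta H/\lambda=2\sqrt{\beta H^3}.
\]
The output $w=F_X^R0$ satisfies $w\le w_X\le w+\gamma^RH$, by monotonicity and contraction. Thus
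\[
V_{w_X}(s)\le Q_w(s,\pi_w(s))+\gamma^RH\le Q_{w_X}(s,\pi_w(s))+\gamma^RH.
\]
So Lemma~\ref{lem:exp} also applies to $w_X$ with $\lambda$, $\pi_w$ and $\eta=\lambda\gamma^RH$. It gives
\[
V_{w_X}-v^{\pi_w}\le2\sqrt{\beta H^3}+\gamma^RH^2 .
\]
Adding the two bounds proves the first assertion. For the stated $n$ and $R$, we have $4\sqrt{\beta H^3}\le4\epsilon/5$ and $\gamma^RH^2\le e^{-R/H}H^2\le\epsilon/5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oppq}}\label{app:oppq}

Algorithm~\ref{alg:oppq} draws $K(R'+1)(m+Rm_1)=O(KH^3\epsilon^{-2}L^{4/3}R'^2)$ samples, which is within \eqref{eq:yw}. Its parameters satisfy $e^L\ge4$, $m\ge m_1$ and $d_{R'}\le\epsilon$. For $i\le R'$ they also satisfy $\epsilon\le2d_i$ and $\gamma^RH\le d_i/8$. Let $\sigma_k(V)$ be the variance of $V$ under $P_k$.

\subsection{A Quadratic Potential}

Let $f(x)=x(2H-x)$ and $g=f(v^*)$, so that $0\le g\le H^2$ and $f(P_kv^*)=P_kg+\sigma_k(v^*)$. On $[0,H]$ the function $f$ is increasing and concave, and $f(0)=0$. For every $(s,a)$ we have $v^*(s)\ge\sum_k\gamma\phi_k(s,a)P_kv^*$. Jensen's inequality therefore gives
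\begin{equation}\label{eq:quad}
g(s)\ge\sum_k\gamma\phi_k(s,a)f(P_kv^*)=\gamma P_{s,a}g+\gamma\sum_k\phi_k(s,a)\sigma_k(v^*).
\end{equation}

\subsection{Confidence Bounds}

We use the inequalities of Hoeffding and Bernstein \citep[Chapter~2]{blm}. Consider an average of $q$ i.i.d.\ variables in $[0,B]$ with variance $\sigma$. Its distance from the mean is at most $B\sqrt{t/(2q)}$ (Hoeffding) and at most $\sqrt{2t\sigma/q}+2Bt/(3q)$ (Bernstein), each with probability at least $1-2e^{-t}$.

Apply these with $t=3L$ to each batch, conditionally on the earlier batches. For an outer batch, apply both to $V^{(0)}$ and Hoeffding's to $(V^{(0)})^2$. For an inner batch, apply Hoeffding's to the nonnegative function $D=V^{(j-1)}-V^{(0)}$, with $B=\|D\|_\infty$. The total failure probability is at most $2K(R'+1)(R+3)e^{-3L}\le8\delta e^{-2L}\le\delta$. From now on assume that none of these bounds fails.

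Then $|\widehat\sigma(k)-\sigma_k(V^{(0)})|\le3H^2\sqrt{3L/(2m)}$, and hence
\begin{equation}\label{eq:sd}
\Big|\sqrt{\widehat\sigma(k)}-\sqrt{\sigma_k(V^{(0)})}\Big|\le2H(L/m)^{1/4}.
\end{equation}
Whenever $\|D\|_\infty\le d_i$, it follows from $c\ge9$ and $L\ge1$ that
\begin{equation}\label{eq:conf}
|\mu(k)+\nu(k)-P_kV^{(j-1)}|\le\sqrt{\frac{6L\sigma_k(V^{(0)})}{m}}+\frac{2LH}{m}+d_i\sqrt{\frac{3L}{2m_1}}\le\Delta(k).
\end{equation}

\subsection{Halving the Error}

\begin{proof}[Proof of Theorem~\ref{thm:oppq}]
Call $\theta$ \emph{safe} if $w(k)\le P_kV_\theta$ for all $w\in\theta$ and all $k$. A safe $\theta$ satisfies $V_\theta\le r^{\pi_\theta}+\gamma P^{\pi_\theta}V_\theta$ by \eqref{eq:mix}, and so $V_\theta\le v^{\pi_\theta}\le v^*$.

Suppose that outer iteration $i$ starts with $\theta$ safe and $v^*-V_\theta\le d_i$, as is true for $i=0$. We show that it ends with $\theta$ safe and $v^*-V_\theta\le d_i/2$. Since $d_{R'}\le\epsilon$, the theorem then follows by induction.

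If $\theta$ is safe before inner step $j$, then $0\le D\le v^*-V^{(0)}\le d_i$, so \eqref{eq:conf} applies. As $P_kV^{(j-1)}\in[0,H]$, the clipped estimate satisfies
\begin{equation}\label{eq:sandwich}
P_kV^{(j-1)}-2\Delta(k)\le\overline w(k)\le P_kV^{(j-1)}.
\end{equation}
Adding $\overline w$ to $\theta$ can only increase $V_\theta$, so $\theta$ stays safe. Thus \eqref{eq:sandwich} holds for every $j$.

Put $\lambda=d_i/(8H^2)$. We bound $\Delta(k)$ using \eqref{eq:sd}, the triangle inequality $\sqrt{\sigma_k(V^{(0)})}\le\sqrt{\sigma_k(v^*)}+d_i$, and $2\sqrt{xy}\le\lambda x+y/\lambda$. This gives
\[
2\Delta(k)\le\lambda\sigma_k(v^*)+b,\qquad\text{where}\quad b=\frac{c^2L}{\lambda m}+\frac{6cLH}{m^{3/4}}+4cd_i\sqrt{\frac{L}{m_1}}.
\]
By the choice of $m$ and $m_1$, we have $Hb\le(32c^2C^{-1}+12cC^{-3/4}+4cC^{-1/2})\,d_i\le d_i/4$ for large $C$.

Let $h=\lambda g+Hb$, so that $0\le h\le3d_i/8$. By \eqref{eq:quad}, $2\gamma\sum_k\phi_k(s,a)\Delta(k)\le h(s)-\gamma P_{s,a}h$ for every $(s,a)$. Together with \eqref{eq:sandwich} and $V^{(j)}(s)\ge Q_{\overline w}(s,a)$, this yields
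\[
V^{(j)}+h\ge\cT\big(V^{(j-1)}+h\big).
\]
Therefore $V^{(R)}+h\ge\cT^R0\ge v^*-\gamma^RH$, and $v^*-V^{(R)}\le3d_i/8+d_i/8=d_i/2$.
\end{proof}

\end{document}
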